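# The Sample Error of Regularized Least Squares with a Fixed Kernel: A Lower Bound on Connected Domains and Exact Exponents for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito, Caponnetto and Rosasco bounded the sample error of regularized least squares by a multiple of $\lambda^{-3/2}\ell^{-1/2}$, uniformly over all distributions with bounded outputs. We ask how far the exponent of $1/\lambda$ can be lowered if the bound may use any information about the kernel. For twice continuously differentiable kernels on a convex domain, such as the Gaussian, the answer is $1/2$, apart from degenerate cases. On a connected domain, no continuous kernel of rank at least two has an exponent below $(3-\sqrt5)/4$ for the $L^2$ distance to the population solution, or below $(2-\sqrt3)/2$ for the deviation of the root excess risk. We compute both exponents for all Matérn kernels on a cube. Among translation-invariant kernels on an interval with nonincreasing spectral density, their smallest values are exactly $(5-\sqrt{17})/4$ and $(\sqrt2-1)/2$.

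*AMS classification:* 68T05, 62G08, 46E22.
*Key words and phrases:* Regularized least squares, Sample error, Lower bounds, Effective dimension, Matérn kernels.

## 1. Introduction

A learning algorithm sees finitely many examples of an unknown distribution $\rho$. A basic question is how far its output lies from the one it would produce with unlimited data. Given $\ell$ examples, the regularized least-squares algorithm returns the minimizer $f_D^\lambda$ of

$$\frac1\ell\sum_{i=1}^\ell (y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2$$

over the Hilbert space $\mathcal H$ of a kernel $K$. With unlimited data it would return the minimizer $f^\lambda$ of the corresponding expectation.

Let $\mathcal R[f]$ be the square root of the excess risk of $f$ over $\mathcal H$. For $|y|\le1$ and $K(x,x)\le\kappa^2$, De Vito, Caponnetto and Rosasco [5, Theorem 3.1] proved that, with probability at least $1-\eta$,

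$$|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le\frac{\kappa^2}{\lambda\sqrt\ell}\Big(1+\frac\kappa{\sqrt\lambda}\Big)\Big(1+\sqrt{2\log\frac2\eta}\Big).\tag{1}$$

Their argument gives the same bound for the $L^2$ distance between $f_D^\lambda$ and $f^\lambda$. The right-hand side does not involve $\rho$, which makes it usable for an a priori choice of $\lambda$. It involves the kernel only through $\kappa$, and [5] closes by suggesting that finer knowledge of $\mathcal H$ should give better bounds.

We ask how much better they can be. We fix $K$ and seek the least $\theta$ for which a bound $C_K\lambda^{-\theta}\ell^{-1/2}$ holds for every $\rho$.

Smale and Zhou [15] showed that $\theta=1/2$ works for every kernel when $\ell$ is large; see also [9], [12]. Later bounds in terms of the effective dimension [4], [7], [20], and the exact learning curves of [11], have hypotheses or constants that depend on $\rho$. The effective dimension itself can be bounded uniformly over designs [10], and for the Gaussian kernel it is polylogarithmic in $1/\lambda$. One might therefore expect smooth kernels to have small $\theta$.

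The closest lower bounds are those of Shamir [14] and of Vaškevičius and Zhivotovskiy [19]. They concern linear predictors and use rare inputs of high leverage with large residuals, a device that we borrow. They do not say what happens for a prescribed nonlinear kernel, or whether a well-chosen kernel can avoid the problem.

We prove three things.

- On a connected domain, every continuous kernel of rank at least two has $\theta$ bounded below by an absolute constant (Theorem 3.1). The reason is that the effective dimension and the sup norm of $f^\lambda$ cannot both grow slowly.
- Nondegenerate smooth kernels on a convex domain have the worst possible exponent, $\theta=1/2$ (Theorem 3.2).
- For Matérn kernels on a cube, $\theta$ can be computed exactly (Theorem 4.1). In dimensions one and two it first decreases and then increases with the smoothness. On an interval, its minimum is optimal among all translation-invariant kernels with nonincreasing spectral density (Theorem 4.2).

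The upper bounds require control of $f^\lambda$ for arbitrary designs. Results on Lebesgue constants such as [8] assume quasi-uniform ones. We show instead that, for Sobolev order $1<s<3/2$, the algorithm is a contraction of $L^p$ with $p=(2s-1)/(2s-2)$, whatever the design.

Section 2 defines the exponents. Section 3 gives the general lower bounds, and Section 4 treats translation-invariant kernels. The inequality behind the $L^p$ contraction is proved in Appendix A.

## 2. Sample Error and Admissible Exponents

### 2.1. The Setting

Let $X\subset\mathbb R^d$ be compact, and let $K$ be a continuous positive semidefinite kernel on $X$ with reproducing kernel Hilbert space $\mathcal H$. Put $K_x=K(\cdot,x)$ and $\kappa=\max_x\|K_x\|$. Norms and scalar products without a subscript are those of $\mathcal H$.

The examples are independent, with law $\rho$ on $X\times[-1,1]$. We write $\nu$ for the marginal on $X$ and $f_0$ for the regression function. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, and $P$ is the projection of $L^2(\nu)$ onto the closure of $\mathcal H$. Then $\mathcal R[f]=\|f-Pf_0\|_\nu$ for $f\in\mathcal H$. We study both forms of the sample error,

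$$\Delta_{\rm norm}=\|f_D^\lambda-f^\lambda\|_\nu,\qquad \Delta_{\rm risk}=|\mathcal R[f_D^\lambda]-\mathcal R[f^\lambda]|\le\Delta_{\rm norm}.$$

### 2.2. The Exponents of a Kernel

**Definition 2.1.** *Let $\Delta$ be either error. A number $\theta\ge0$ is admissible for $\Delta$ if there is a constant $C$ such that, for every $\lambda\in(0,1]$ and every $\rho$,*

$$\operatorname{Prob}\{\Delta\le C\lambda^{-\theta}\ell^{-1/2}\}\ge\tfrac12\qquad\text{for all sufficiently large }\ell.$$

*The infima of the admissible numbers are denoted by $\theta_{\rm norm}(K)$ and $\theta_{\rm risk}(K)$.*

The requirement is deliberately weak: the confidence is only $1/2$, and the threshold on $\ell$ may depend on $\rho$ and $\lambda$. Our lower bounds therefore apply to any distribution-free inequality of the type (1), even one restricted to large samples. The distributions that witness them depend on $\lambda$, so they do not conflict with faster rates under assumptions on $\rho$.

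## 3. Lower Bounds for a Given Kernel

### 3.1. Notations

We merge $\rho$ and $\lambda$ into the measure $\tau=\rho/\lambda$. It has marginal $\mu=\nu/\lambda$ and total mass $|\tau|=|\mu|=1/\lambda$. Every nonzero finite measure on $X\times[-1,1]$ arises in this way. Define

$$T_\mu=\int K_x\otimes K_x\,d\mu,\qquad G_\mu(x,x')=\langle K_x,(I+T_\mu)^{-1}K_{x'}\rangle,\qquad S_\mu h=\int G_\mu(\cdot,x)h(x)\,d\mu(x).$$

On $L^2(\nu)$ the operator $S_\mu$ is a self-adjoint contraction, and $S_\mu=PS_\mu P$. The population solution is $f_\tau:=f^\lambda=S_\mu f_0$. It satisfies

$$f_\tau=\int(y-f_\tau(x))K_x\,d\tau.\tag{2}$$

Comparing it with the zero function gives

$$B(\tau)+\|f_\tau\|^2\le|\tau|,\qquad\text{where}\quad B(\tau)=\int(y-f_\tau(x))^2\,d\tau.\tag{3}$$

The function $g=G_\mu(z,\cdot)$ solves $g+T_\mu g=K_z$, so

$$\|g\|^2+\int g^2\,d\mu=G_\mu(z,z)\le\kappa^2.\tag{4}$$

We also use a form of the effective dimension and a weighted residual:

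$$N(\mu)=\iint G_\mu^2\,d\mu\,d\mu=\operatorname{Tr}\big[T_\mu^2(I+T_\mu)^{-2}\big],\qquad U(\tau)=\int(y-f_\tau(x))^2G_\mu(x,x)\,d\tau.$$

Constants $c,C>0$ may change from line to line. They never depend on $\tau$.

### 3.2. Main Results

**Theorem 3.1.** *Suppose that some connected component of $X$ contains points $x_0,z$ such that $K_z$ is not a multiple of $K_{x_0}$. Then*

$$\theta_{\rm norm}(K)\ge\frac{3-\sqrt5}4=0.190\ldots,\qquad \theta_{\rm risk}(K)\ge\frac{2-\sqrt3}2=0.133\ldots$$

On a connected $X$, the hypothesis excludes only the zero kernel and the kernels $\phi(x)\phi(x')$ with $\phi$ nowhere zero. Connectedness cannot be dropped; see Remark 4.1.

**Theorem 3.2.** *Let $X$ be convex, $\dim\mathcal H\ge2$, and $K(x,x)>0$ for all $x$. If $\|K_x-K_{x'}\|\le C|x-x'|^\beta$ for some $\beta\in(0,1]$, then*

$$\theta_{\rm norm}(K)\ge1-\frac1{2\beta},\qquad\theta_{\rm risk}(K)\ge\beta-\frac12.\tag{5}$$

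*If $\beta=1$, both exponents equal $1/2$.*

The case $\beta=1$ includes every such kernel of class $C^2$. So for the Gaussian kernel, complete knowledge of $\mathcal H$ gives no better power of $\lambda$ than knowledge of $\kappa$ alone.

### 3.3. Proofs

The argument has two parts.

- An admissible exponent limits the growth of both $N(\mu)$ and the values of $f_\tau$.
- If $f_\tau$ cannot be large, connectedness lets us select many inputs whose sections $K_x$ are quantitatively independent. This makes $N(\mu)$ large.

We begin by letting $\ell$ tend to infinity.

**Lemma 3.1.** *There are numbers $V_{\rm norm}(\tau)$ and $V_{\rm risk}(\tau)$ with the following properties, where $f=f_\tau$, $r=f_0-f$ and $R=\mathcal R[f]$.*

(a) *For either error, $\theta$ is admissible if and only if the corresponding $V(\tau)$ is at most $Cm^{2\theta}$ whenever $m\ge\max\{1,|\tau|\}$.*

(b) *We have $V_{\rm risk}\le V_{\rm norm}\le U(\tau)\le\kappa^2|\tau|$, and*

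$$V_{\rm norm}\ge\iint(y-f(x))^2G_\mu(x,x')^2\,d\mu(x')\,d\tau(x,y)-1.$$

(c) *If $f=0$, then $V_{\rm risk}=V_{\rm norm}$. Otherwise $R>0$ and*

$$0\le R^{-2}\int(y-f)^2(S_\mu r)^2\,d\rho-V_{\rm risk}\le1.$$

*Proof.* Let $T_{\mathbf x}=\ell^{-1}\sum_iK_{x_i}\otimes K_{x_i}$. Then

$$f_D^\lambda-f=(T_{\mathbf x}+\lambda)^{-1}\frac1\ell\sum_{i=1}^\ell\zeta_i,\qquad\zeta_i=(y_i-f(x_i))K_{x_i}-\lambda f.\tag{6}$$

The $\zeta_i$ are bounded, and centered by (2). By the law of large numbers and the central limit theorem in Hilbert space, $\sqrt\ell(f_D^\lambda-f)$ converges in law to a centered Gaussian vector $W$ with the covariance of $(T_\nu+\lambda)^{-1}\zeta_1$.

Put $V_{\rm norm}=E\|W\|_\nu^2$. It equals the double integral in (b) minus $\|\lambda(T_\nu+\lambda)^{-1}f\|_\nu^2$, and this last term is at most $\|f\|_\nu^2\le1$. The upper bounds on $V_{\rm norm}$ follow from (4) and (3).

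We have $R=\|Pr\|_\nu\le1$, and by (2), $R=0$ exactly when $f=0$. In that case the two errors coincide, and we put $V_{\rm risk}=V_{\rm norm}$. Otherwise the delta method shows that $\sqrt\ell\,\Delta_{\rm risk}$ converges in law to $|\langle Pr,W\rangle_\nu|/R$. We let $V_{\rm risk}$ be the second moment of this limit, so that

$$V_{\rm risk}=R^{-2}\operatorname{Var}_\rho\big[(y-f)S_\mu r\big]\le V_{\rm norm}.$$

The mean of $(y-f)S_\mu r$ is $\langle r,S_\mu r\rangle_\nu\in[0,R^2]$. This proves (b) and (c).

In each case the limit is the norm $Z$ of a centered Gaussian vector, with $EZ^2=V$. If $V>0$, diagonalizing the covariance gives $Ee^{-tZ^2}\le(1+2tV)^{-1/2}$. Taking $2tV=15$ yields

$$\operatorname{Prob}\{Z\le\sqrt V/4\}\le e^{15/32}/4<1/2.$$

Also $\operatorname{Prob}\{Z\ge2\sqrt V\}\le1/4$. These two estimates prove (a) for $|\tau|\ge1$. Smaller masses are covered by (b). □

In particular, $1/2$ is always admissible.

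**Lemma 3.2.** *Let $\theta$ be admissible for one of the errors, and let $m\ge\max\{1,|\tau|\}$. Then*

$$N(\mu)\le Cm^{2\theta}.\tag{7}$$

*Moreover, for each $c_0>0$ there is $C$ such that, whenever $G_\mu(z,z)\ge c_0$,*

$$|f_\tau(z)|\le Cm^\theta\qquad\text{in the case of }\Delta_{\rm norm},\tag{8}$$

$$f_\tau(z)^4\le Cm^{2\theta}\big(B(\tau)+f_\tau(z)^2\big)\qquad\text{in the case of }\Delta_{\rm risk}.\tag{9}$$

*Proof.* If the outputs are independent random signs, then $f_\tau=0$ and both variances are at least $N(\mu)-1$. This gives (7).

For the other claims, write $f=f_\tau$, $g=G_\mu(z,\cdot)$ and $G=g(z)$, and assume $f(z)\ne0$. For $\alpha\in\{1,2\}$, add an atom at $z$ with output zero:

$$\tau_\alpha=\tau+(\alpha/G)\,\delta_{(z,0)}.$$

Its mass is at most $Cm$. By the Sherman–Morrison formula, $f$ and $g$ become

$$f_\alpha=f-\frac\alpha{1+\alpha}\frac{f(z)}G\,g,\qquad g_\alpha=\frac g{1+\alpha}.\tag{10}$$

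In particular $f_\alpha(z)=f(z)/(1+\alpha)$. Keeping only the new atom in Lemma 3.1(b) gives $V_{\rm norm}(\tau_1)\ge f(z)^2/16-1$, which proves (8).

Let $h_\alpha$ be the function $S_\mu r$ formed from $\tau_\alpha$. By (2), $h_\alpha(z)=\langle f_\alpha,g_\alpha\rangle$, so

$$(1+\alpha)h_\alpha(z)=\langle f,g\rangle-\frac\alpha{1+\alpha}\frac{\|g\|^2}Gf(z).$$

Since $\|g\|\ge G/\kappa$, the values for $\alpha=1$ and $\alpha=2$ differ by at least $c_0|f(z)|/(6\kappa^2)$. Hence $|h_\alpha(z)|\ge c|f(z)|$ for one of them.

By (10) and (4), $B(\tau_\alpha)\le2B(\tau)+3f(z)^2/G$. Also $|\tau_\alpha|\,\mathcal R[f_\alpha]^2\le B(\tau_\alpha)$. Keeping only the new atom in Lemma 3.1(c), we get

$$V_{\rm risk}(\tau_\alpha)+1\ge\frac{(\alpha/G)f_\alpha(z)^2h_\alpha(z)^2}{B(\tau_\alpha)}\ge\frac{c\,f(z)^4}{B(\tau)+f(z)^2}.$$

This proves (9). □

The next result is the core of Theorem 3.1. Its first step uses Elfving's allocation of design weights [6]. Its last step is the determinant argument familiar from information gain [16].

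**Proposition 3.1.** *Let $x_0,z$ be as in Theorem 3.1, and let $a,b\in[0,1]$. Suppose that, for all $\tau$ and all $m\ge\max\{1,|\tau|\}$:*

1. *$|f_\tau(z)|\le C(c_0)\,m^a$ whenever $G_\mu(z,z)\ge c_0>0$;*
2. *$N(\mu)\le Cm^b$.*

*Then*

$$(1-a)(1-b)\le\tfrac12.$$

*Proof.* We may assume $a<1/2$. For a finite set $A\subset X$, let $F(A)$ be the squared distance from $K_z$ to $\operatorname{span}\{K_x:x\in A\}$, and put

$$F_m(A)=\min_{w\in\mathbb R^A}\Big\{\Big\|K_z-\sum_{x\in A}w_xK_x\Big\|^2+\frac{|w|_1^2}m\Big\}.$$

Then $F_m(A)$ decreases to $F(A)$ as $m\to\infty$, and $F_{2m}(A)\ge F_m(A)/2$. Let $F_*=F(\{x_0\})>0$.

*Step 1.* We show that, for all large $m$ and every $A$,

$$F_m(A)\ge F_*/2\quad\Longrightarrow\quad F_m(A)-F(A)\le C_1m^{2a-1}.\tag{11}$$

Suppose $F_M(A)\ge F_*/4$ for some $M\ge1$, and let $w$ attain $F_{2M}(A)$. If $w\ne0$, let $\mu$ have masses $\mu_x=2M|w_x|/|w|_1$. For $w'$ supported on the support of $w$, consider

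$$\Big\|K_z-\sum w'_xK_x\Big\|^2+\sum\frac{(w'_x)^2}{\mu_x}.$$

Its unique minimizer is $w'_x=\mu_xG_\mu(z,x)$, and its minimum is $G_\mu(z,z)$ by (4). By Cauchy–Schwarz it dominates the functional defining $F_{2M}(A)$, with equality at $w$. So $w$ is that minimizer, and

$$G_\mu(z,z)=F_{2M}(A)\ge F_*/8.$$

With outputs $y=\operatorname{sgn}w_x$ we have $f_\tau(z)=|w|_1$. Hence $|w|_1\le CM^a$, which also holds if $w=0$. Using $w$ as a competitor for $F_M(A)$ gives

$$F_M(A)-F_{2M}(A)\le CM^{2a-1}.$$

Apply this for $M=m,2m,4m,\dots$. The decrements sum to at most $C_1m^{2a-1}$, which is below $F_*/4$ for large $m$. The condition $F_M(A)\ge F_*/4$ therefore persists by induction, and (11) follows.

*Step 2.* Fix a large $m$, and put $\varepsilon=m^{a-1}$ and $A_0=\{x_0\}$. Suppose that $A_{i-1}\ni x_0$ has been chosen and that $F(A_{i-1})\ge3F_*/4$.

Let $g$ be the component of $K_z$ orthogonal to $\{K_x:x\in A_{i-1}\}$. This continuous function vanishes on $A_{i-1}$, and $g(z)=\|g\|^2=F(A_{i-1})>\varepsilon$. By connectedness there is a point $x_i$ with $g(x_i)=\varepsilon$. Put $A_i=A_{i-1}\cup\{x_i\}$.

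For $h=K_z-\sum_{x\in A_i}w_xK_x$ we have

$$\|h\|^2\ge2\langle h,g\rangle-\|g\|^2\ge F(A_{i-1})-2\varepsilon|w|_1.$$

Therefore $F_m(A_i)\ge F(A_{i-1})-m\varepsilon^2\ge F_*/2$. By (11), with $C_2=C_1+1$,

$$F(A_{i-1})-F(A_i)\le C_2m^{2a-1}.\tag{12}$$

Let $\gamma_i$ be the distance from $K_{x_i}$ to the span of the earlier sections. The left side of (12) equals $\varepsilon^2/\gamma_i^2$, so

$$\gamma_i^2\ge\frac1{C_2m}.$$

By (12), the construction can also be continued for at least $n=\lfloor F_*m^{1-2a}/(4C_2)\rfloor$ steps.

*Step 3.* The Gram determinant of $K_{x_1},\dots,K_{x_n}$ is at least $(C_2m)^{-n}$. Let $\mu=eC_2m\sum_{i=1}^n\delta_{x_i}$. The $n$ nonzero eigenvalues of $T_\mu$ have product at least $e^n$, and each is at most $\kappa^2|\mu|\le m^3$. So at least $n/(3\log m)$ of them exceed $1$, and

$$\frac n{12\log m}\le N(\mu)\le C(mn)^b.$$

Letting $m\to\infty$ gives $1-2a\le b(2-2a)$, which is the claim. □

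Equality holds for polynomial kernels, with $(a,b)=(1/2,0)$. By Lemmas 4.1 and 4.2 below, it also holds for $e^{-|x-x'|}$ on $[0,1]$, with $(a,b)=(0,1/2)$.

*Proof of Theorem 3.1.* Let $\theta\le1/2$ be admissible. By (7) we may take $b=2\theta$.

For $\Delta_{\rm norm}$, (8) allows $a=\theta$. Proposition 3.1 then gives $4\theta^2-6\theta+1\le0$.

For $\Delta_{\rm risk}$, (3) gives $B(\tau)+f_\tau(z)^2\le Cm$, so (9) allows $a=(1+2\theta)/4$. Proposition 3.1 then gives $4\theta^2-8\theta+1\le0$.

The stated constants are the smaller roots of these polynomials. □

For Theorem 3.2, two inputs are enough.

**Lemma 3.3.** *Let $x(t)$, $0\le t\le1$, be a continuous path in $X$, and put $k_t=K_{x(t)}$. Suppose that $k_0$ and $k_t$ are linearly independent for every $t>0$, and that $t\mapsto k_t$ is locally $\beta$-Hölder on $(0,1]$. Then (5) holds.*

*Proof.* Put $z=x(0)$, $e_t=k_t/\|k_t\|$ and $u(t)=e_t(z)$. Fix $t\in(0,1)$. For $t'$ near $t$, let

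$$\varepsilon=|u(t)-u(t')|,\qquad\gamma=\|e_t-e_{t'}\|\le C|t-t'|^\beta.$$

Assume $\varepsilon>0$. Since $\varepsilon\le\kappa\gamma$, we can choose $w\in[2/\gamma^2,\,2\kappa^2/\varepsilon^2]$.

Let $\tau$ give mass $w/\|k_t\|^2$ to $x(t)$, with output $\|k_t\|/\kappa$. Let it give mass $w/\|k_{t'}\|^2$ to $x(t')$, with output $-\|k_{t'}\|/\kappa$. Then $|\tau|\le Cw$ and

$$T_\mu=w(e_t\otimes e_t+e_{t'}\otimes e_{t'}).$$

The vectors $e_t\pm e_{t'}$ are orthogonal eigenvectors, and $e_t-e_{t'}$ has eigenvalue $w\gamma^2/2\ge1$. It follows that

$$f_\tau=\frac{w(e_t-e_{t'})}{\kappa(1+w\gamma^2/2)},\qquad|f_\tau(z)|\ge\frac\varepsilon{\kappa\gamma^2},\qquad B(\tau)=\frac{2f_\tau(z)^2}{w\varepsilon^2}.$$

Let $F$ be the squared distance from $K_z$ to the line through $e_t+e_{t'}$. The squared component of $K_z$ along $e_t-e_{t'}$ is $q=\varepsilon^2/\gamma^2\le F$. Since $w\gamma^2/2\le\kappa^2/q$,

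$$G_\mu(z,z)\ge F-q+\frac q{1+\kappa^2/q}=F-\frac{q\kappa^2}{q+\kappa^2}\ge\frac{F^2}{F+\kappa^2}.$$

As $t'\to t$, $F$ tends to $\|K_z\|^2-u(t)^2>0$. So Lemma 3.2 applies with a constant independent of $t'$.

For $\Delta_{\rm norm}$, take $w=2/\gamma^2$. Then (8) gives $\varepsilon\le C\gamma^{2-2\theta}$. For $\Delta_{\rm risk}$, take $w=2\kappa^2/\varepsilon^2$. Then (9) gives $\varepsilon^{1+2\theta}\le C\gamma^2$.

If an admissible $\theta$ were below the corresponding bound in (5), we would get $\varepsilon=o(|t-t'|)$. Then $u'=0$ on $(0,1)$. This is impossible, since $u$ is continuous and $u(0)=\|K_z\|>u(t)$ for $t>0$. □

*Proof of Theorem 3.2.* Choose $x_0,x_1$ with linearly independent sections. Let $z$ be the last point of the segment from $x_0$ to $x_1$ whose section is a multiple of $K_{x_0}$. Apply Lemma 3.3 to the segment from $z$ to $x_1$. The final assertion holds because $1/2$ is always admissible. □

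## 4. Exact Exponents and the Optimal Smoothness

Let $X=[0,1]^d$ and $s>d/2$. The Matérn kernel of Sobolev order $s$ is

$$K_s(x,x')=c\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}(1+|\xi|^2)^{-s}\,d\xi,$$

with $c$ chosen so that $\kappa=1$. We identify $\mathcal H$ with the closed span of the sections $K_x$, $x\in X$, in $H^s(\mathbb R^d)$.

**Theorem 4.1.** *For every $d\ge1$ and $s>d/2$,*

$$\theta_{\rm norm}(K_s)=\max\Big\{\frac d{4s},\ \min\Big\{\frac{2s-2}{2s-1},\frac12\Big\}\Big\},\qquad\theta_{\rm risk}(K_s)=\max\Big\{\frac d{4s},\ \min\Big\{s-1,\frac12\Big\}\Big\},$$

*and both values are admissible. Moreover, let $\lambda\le1$, $\eta\le1/2$ and $\lambda\ell\ge6\log(8/(\lambda\eta))$. Then for every $\rho$, with probability at least $1-\eta$,*

$$\Delta_{\rm risk}\le\Delta_{\rm norm}\le\frac{C_{s,d}\,\lambda^{-\theta_{\rm norm}(K_s)}}{\sqrt{\eta\ell}}.\tag{13}$$

The effective dimension alone would predict $d/(4s)$. The true exponents agree with it only up to a threshold, and they return to $1/2$ at $s=3/2$. For $d\ge3$ they always equal $1/2$. For $d\le2$ their minima are as follows.

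| $d$ | Error | Best order $s$ | Exponent |
|---|---|---|---|
| 1 | $\Delta_{\rm norm}$ | $(5+\sqrt{17})/8$ | $(5-\sqrt{17})/4=0.219\ldots$ |
| 1 | $\Delta_{\rm risk}$ | $(1+\sqrt2)/2$ | $(\sqrt2-1)/2=0.207\ldots$ |
| 2 | $\Delta_{\rm norm}$ | $(3+\sqrt5)/4$ | $(3-\sqrt5)/2=0.381\ldots$ |
| 2 | $\Delta_{\rm risk}$ | $(1+\sqrt3)/2$ | $(\sqrt3-1)/2=0.366\ldots$ |

The first two values are optimal in a much larger class.

**Theorem 4.2.** *Let $X=[0,1]$ and $K(x,x')=\int e^{i\xi(x-x')}\varphi(\xi)\,d\xi$. Assume that $\varphi\ge0$ is even, has finite positive integral, and is nonincreasing on $(0,\infty)$. Then*

$$\theta_{\rm norm}(K)\ge\frac{5-\sqrt{17}}4,\qquad\theta_{\rm risk}(K)\ge\frac{\sqrt2-1}2.$$

*Each bound is attained by a Matérn kernel.*

### 4.1. Proofs

In the next two lemmas $K=K_s$ with $d/2<s<3/2$.

**Lemma 4.1.** *If $s>1$, let $p=(2s-1)/(2s-2)$. If $s\le1$, let $p$ be any positive even integer. For every $\tau$, the function $f=f_\tau$ satisfies*

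$$\int(y-f)|f|^{p-2}f\,d\tau\ge0.\tag{14}$$

*Consequently,*

$$\int|f|^p\,d\mu\le\int|y|^p\,d\tau,\qquad\|f\|_\infty^p\le2^p\int|y|^p\,d\tau.\tag{15}$$

By homogeneity, the lemma holds for arbitrary bounded outputs.

*Proof.* Let $\Phi$ be as in Theorem A.1. By (2),

$$\int(y-f)\Phi(f)\,d\tau=\langle f,\Phi\circ f\rangle_{H^s}\ge0.$$

If $s\le1$, take $\Phi(t)=t^{p-1}$. If $s>1$, let the mollifier in Theorem A.1 shrink to a point, so that $\Phi(t)\to|t|^{p-2}t$ locally uniformly. This proves (14).

Hölder's inequality gives the first part of (15). For the second, apply the first to the measure $\tau_1$ of (10). Its new atom has mass $1/G_\mu(z,z)\ge1$, and the solution there equals $f(z)/2$. □

The second lemma uses an adaptive partition in the manner of Birman and Solomjak [2].

**Lemma 4.2.** *Let $q_0=2s/(2s-d)$. Then $\int G_\mu(x,x)^{q_0}\,d\mu\le C$ for every $\mu$.*

*Proof.* The number $G_\mu(x,x)$ is the supremum of $f(x)^2$ subject to $\|f\|^2+\int f^2d\mu\le1$. Such functions are uniformly Hölder of order $s-d/2\in(0,1)$. Averaging over a cube $Q\ni x$ of side $h$ gives

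$$G_\mu(x,x)\le Ch^{2s-d}+2/\mu(Q).\tag{16}$$

Partition $X$ into the maximal dyadic cubes with $\mu(Q)h^{2s-d}\le1$. On each of them $G_\mu(x,x)\le Ch^{2s-d}$. This follows from (16) applied to the parent cube, or from $G_\mu(x,x)\le1$ if $Q=X$. Hence $Q$ contributes at most $Ch^{(2s-d)(q_0-1)}=Ch^d$ to the integral. These volumes sum to one. □

*Proof of Theorem 4.1.* We first prove the two lower bounds.

*The bound $d/(4s)$.* Suppose that a translation-invariant kernel has spectral density at least $\varphi_n>0$ on $[-\pi n,\pi n]^d$. By Parseval's identity, its Gram matrix on the grid $\{1/n,\dots,1\}^d$ has all eigenvalues at least $(2\pi n)^d\varphi_n$. So a multiple $\mu$ of the counting measure on the grid satisfies

$$|\mu|=(2\pi)^{-d}/\varphi_n,\qquad N(\mu)\ge n^d/4.\tag{17}$$

For $K_s$ we may take $\varphi_n=cn^{-2s}$. Then (7) gives $\theta\ge d/(4s)$ for both errors.

*The other lower bound.* Let $z$ be the center of the cube. Let $k_t$ be the average of $K_x$ over the sphere $|x-z|=t/2$, for $0\le t\le1$. We repeat the proof of Lemma 3.3, spreading each of the two masses uniformly over its sphere.

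By uniqueness, $f_\tau$ and $G_\mu(z,\cdot)$ are radial about $z$. A radial function $f$ equals $\langle f,k_t\rangle$ on the sphere of radius $t/2$. Thus $T_\mu$ acts on radial functions by the same formula as before, and all the computations are unchanged. Testing against bump functions shows that $k_0$ and $k_t$ are independent for $t>0$.

The Fourier transform of the uniform measure on the unit sphere is $j(|\xi|)$, where $|j(v)|+|j'(v)|\le C(1+v)^{-(d-1)/2}$. Hence, for $\beta\le1$ and $t,t'$ bounded away from zero,

$$\|k_t-k_{t'}\|^2\le C|t-t'|^{2\beta}\int_0^\infty v^{2\beta}(1+v^2)^{-s}\,dv.$$

So (5) holds for all $\beta<\min\{1,s-1/2\}$. This completes the lower bounds.

For $s\ge3/2$, the upper bounds follow from $U(\tau)\le1/\lambda$. Assume from now on that $s<3/2$, and put $m=1/\lambda\ge1$ and $f=f_\tau$.

*The upper bound for $\Delta_{\rm norm}$.* Let $\theta<1/2$ be the claimed exponent. Then $1/\theta\le p$, where we take $p=4$ if $s\le1$. Also $1/(1-2\theta)\ge q_0$. Hölder's inequality, (15) and Lemma 4.2 give

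$$U(\tau)\le\Big(\int|y-f|^{1/\theta}d\tau\Big)^{2\theta}\Big(\int G_\mu(x,x)^{1/(1-2\theta)}d\mu\Big)^{1-2\theta}\le Cm^{2\theta}.$$

By Lemma 3.1, $\theta$ is admissible. For $s\le1$ this settles $\Delta_{\rm risk}$ as well.

*The upper bound for $\Delta_{\rm risk}$ when $1<s<3/2$.* If $f=0$, Hölder's inequality and Lemma 4.2 give

$$V_{\rm risk}\le\int G_\mu(x,x)\,d\mu\le Cm^{d/(2s)}.$$

Let $f\ne0$. Since $1/(p-1)=2s-2$, it suffices to prove $V_{\rm risk}\le Cm^{1/(p-1)}$.

Write $\|\cdot\|_j$ for the norm of $L^j(\nu)$, and put $r=f_0-f$ and $h=S_\mu r$. Since $\mathcal H$ is dense in $L^2(\nu)$, we have $R=\|r\|_2$.

The function $(f-f_0)|f|^{p-2}f$ is at least $|f|^p/2$ where $|f|>2$. It is nonnegative where $1<|f|\le2$, and at least $-|r|$ elsewhere. So (14) gives

$$\int_{|f|>2}|f|^p\,d\nu\le2R,\qquad\text{and hence}\qquad\|r\|_p^p\le CR.$$

From the contractivity of $S_\mu$, (4) and (15), we obtain

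$$\|h\|_2\le R,\qquad\|h\|_\infty\le R\sqrt m,\qquad\|h\|_p\le CR^{1/p},\qquad\|h\|_\infty\le C(Rm)^{1/p}.\tag{18}$$

Let $1/q=1/2-1/p$. Splitting the integral of Lemma 3.1(c) at $|f|=2$ and using Hölder's inequality gives

$$V_{\rm risk}\le9+CJ,\qquad J=R^{2/p-2}\|h\|_q^2.$$

Put $R_0=m^{-(p-2)/(2p-2)}$. We bound $J$ by interpolating between two of the estimates (18).

- If $R\le R_0$, the first and second give $J\le(Rm)^{2/p}$.
- If $R>R_0$ and $p\ge4$, then $q\le p$. The first and third give $J\le CR^{-2/(p-2)}$.
- If $R>R_0$ and $p<4$, then $q>p$. The third and fourth give $J\le CR^{4/p-2}m^{4/p-1}$.

In its own range, each bound is at most its value at $R=R_0$. That value is $Cm^{1/(p-1)}$ in all three cases.

*The finite-sample bound.* We use the following consequence of [9, Theorem 2(1), arXiv numbering]. For independent identically distributed vectors of norm at most one, and under the stated conditions on $\lambda,\ell,\eta$, the population and empirical second-moment operators satisfy

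$$T_\nu+\lambda\le15(T_{\mathbf x}+\lambda)$$

with probability at least $1-\eta/2$. This is stated there in finite dimensions. It extends to $\mathcal H$ by compressing to an increasing sequence of finite-dimensional subspaces, since the corresponding events decrease.

On this event, (6) gives

$$\Delta_{\rm norm}\le15\Big\|(T_\nu+\lambda)^{-1/2}\frac1\ell\sum_i\zeta_i\Big\|.$$

The norm on the right has mean square at most $U(\tau)/\ell$. We have shown that $U(\tau)\le C\lambda^{-2\theta_{\rm norm}(K_s)}$ for every $s$, so Markov's inequality proves (13). □

*Proof of Theorem 4.2.* The kernel is strictly positive definite. Let $\theta$ be admissible for one of the errors. By Theorem 3.1, $\theta>0$, and we may assume $\theta<1/4$.

By (17) and (7), $\varphi(\pi n)\le Cn^{-1/(2\theta)}$ for large $n$. By monotonicity, $\varphi(\xi)\le C\xi^{-1/(2\theta)}$ for large $\xi$. For $\beta\le1$,

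$$\|K_x-K_{x'}\|^2\le4|x-x'|^{2\beta}\int|\xi|^{2\beta}\varphi(\xi)\,d\xi.$$

So Theorem 3.2 applies for every $\beta<\min\{1,\beta_0\}$, where $\beta_0=(1-2\theta)/(4\theta)$. If $\beta_0\ge1$ it would give $\theta\ge1/2$, contrary to our assumption. Hence we may let $\beta\uparrow\beta_0$ in (5).

For $\Delta_{\rm norm}$ this gives $2\theta^2-5\theta+1\le0$. For $\Delta_{\rm risk}$ it gives $4\theta^2+4\theta-1\ge0$. These imply the stated bounds, and Theorem 4.1 shows that they are attained. □

**Remark 4.1.** A compact set $X$ carries a continuous strictly positive definite kernel with $\theta_{\rm norm}=0$ if and only if it is totally disconnected.

Necessity is Theorem 3.1. Conversely, a totally disconnected $X$ is homeomorphic to a subset $E\subset[0,1]$ of upper box dimension zero. Pull back the kernel $e^{-|x-x'|}$, which is $K_s$ for $s=d=1$. Letting $p\to\infty$ in (15) gives $|f_\tau|\le1$ almost everywhere with respect to $\mu$. The set $E$ meets $\lambda^{-o(1)}$ dyadic intervals of length about $\lambda$. Hence (16) gives $U(\tau)\le\lambda^{-o(1)}$.

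## 5. Conclusions

Knowledge of the hypothesis space improves the distribution-free bound of [5] only within definite limits. For the Gaussian kernel on a cube, the power of $\lambda$ is the one already available for all kernels. For a continuous kernel of rank at least two on a connected domain, a fixed positive power always remains. Among Matérn kernels in dimensions one and two, the best order is the one at which the effective dimension and the growth of $f^\lambda$ contribute equally.

We have not determined the best exponents over all kernels of rank at least two on an interval. Our results give

$$\frac{3-\sqrt5}4\le\inf_K\theta_{\rm norm}(K)\le\frac{5-\sqrt{17}}4,\qquad\frac{2-\sqrt3}2\le\inf_K\theta_{\rm risk}(K)\le\frac{\sqrt2-1}2.$$

Also, where $\theta_{\rm risk}(K_s)<\theta_{\rm norm}(K_s)$, the smaller exponent is established only in the large-sample sense of Definition 2.1. The finite-sample bound (13) carries the larger one.

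## Appendix A. An Inequality for Sobolev Orders Below 3/2

For $s\le1$ the theorem below is the standard positivity property of Markov generators that underlies the Stroock–Varopoulos inequality [18]. For $1<s<3/2$ that structure is absent: passing from $f$ to $|f|$ increases the homogeneous Sobolev norm of a sign-changing function [13]. Our use of Jensen's inequality is related to the one-dimensional arguments of Calvez and Carrillo [3].

**Theorem A.1.** *Let $s>d/2$, and let $\Phi:\mathbb R\to\mathbb R$ be smooth and nondecreasing, with $\Phi(0)=0$. Assume one of the following:*

1. *$s\le1$;*
2. *$s=1+\sigma$ with $0<\sigma<1/2$, and $\Phi$ is the inverse of $\Psi=\chi*(\operatorname{sgn}(t)|t|^{2\sigma})$, where $\chi$ is a smooth, even, compactly supported probability density.*

*Then, for every real $f\in H^s(\mathbb R^d)$,*

$$\int(1+|\xi|^2)^s\,\hat f(\xi)\,\overline{\widehat{\Phi\circ f}(\xi)}\,d\xi\ge0.$$

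*Proof.* Composition with $\Phi$ maps bounded sets of $H^s\cap L^\infty$ to bounded sets [1, Theorem 2.87], and $H^s$ embeds in $L^\infty$. So if $f_n\to f$ in $H^s$, then $\Phi\circ f_n\to\Phi\circ f$ uniformly and weakly in $H^s$. It therefore suffices to treat $f\in C_c^\infty$. Put $u=\Phi\circ f$.

*Step 1: lower-order symbols.* For $0<\alpha<1$ and $a\ge0$, the symbol $(a+|\xi|^2)^\alpha$ is a positive mixture of the symbols $1-e^{-t(a+|\xi|^2)}$, $t>0$. If $p_t$ is the heat kernel, the latter gives the form

$$(1-e^{-at})\int fu+\frac{e^{-at}}2\iint p_t(x-y)(f(x)-f(y))(u(x)-u(y))\,dx\,dy\ge0.$$

For $\alpha=1$ the form is $a\int fu+\int\Phi'(f)|\nabla f|^2\ge0$. This proves case 1.

In case 2, write

$$(1+|\xi|^2)^s=|\xi|^{2s}+s\int_0^1(a+|\xi|^2)^\sigma\,da.$$

Only the symbol $|\xi|^{2s}$ remains. It is a positive multiple of the average of $|\xi\cdot e|^{2s}$ over unit vectors $e$. By Plancherel's theorem, the form of $|\xi\cdot e|^{2s}$ is the integral of the one-dimensional form over the lines parallel to $e$. So it is enough to prove, on the line, that

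$$Q=\frac12\iint\frac{(u'(x)-u'(y))(f'(x)-f'(y))}{|x-y|^{1+2\sigma}}\,dx\,dy\ge0.$$

*Step 2: regularization.* We have $f=\Psi\circ u$. The function $\psi=\Psi'=2\sigma\,\chi*|t|^{2\sigma-1}$ is positive and bounded, with bounded derivatives. Since $0<\sigma<1/2$, the Riesz kernel $|t|^{2\sigma-1}$ is a positive multiple of the fundamental solution of $(-\Delta)^\sigma$ on the line [17, Chapter V]. Thus

$$\int_0^\infty\frac{2\psi(v)-\psi(v-t)-\psi(v+t)}{t^{1+2\sigma}}\,dt=c_\sigma\chi(v)\ge0.\tag{19}$$

For $\delta>0$, put $k(t)=(|t|+\delta)^{-1-2\sigma}$, and let $k''>0$ be its second derivative away from zero. Replacing the singular kernel in $Q$ by $k$ gives

$$Q_\delta=\|k\|_{L^1}\int\psi(u)u'^2-J_\delta,\qquad J_\delta=\iint u'(x)f'(y)k(x-y)\,dx\,dy.$$

By dominated convergence, $Q_\delta\to Q$ as $\delta\to0$.

For $x_1<x_2$ we have

$$\iint_{x<x_1,\ y>x_2}k''(y-x)\,dx\,dy=k(x_2-x_1).\tag{20}$$

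Hence Fubini's theorem gives

$$J_\delta=\iint_{u(x)<u(y)}(u(y)-u(x))(f(y)-f(x))\,k''(x-y)\,dx\,dy.$$

The product of the two differences is the integral of $\psi(a)+\psi(b)$ over $u(x)<a<b<u(y)$. Therefore

$$J_\delta=\iint_{a<b}(\psi(a)+\psi(b))\,L(a,b)\,da\,db,\qquad L(a,b)=\iint_{u(x)<a,\ u(y)>b}k''(x-y)\,dx\,dy.\tag{21}$$

*Step 3: crossings.* Fix $a<b$. Call a bounded component $I$ of $\{a<u<b\}$ a *crossing* if $u$ equals $a$ at one endpoint and $b$ at the other. If $u(x)<a$ and $u(y)>b$, some crossing lies between $x$ and $y$, with its $a$-endpoint on the side of $x$. By (20),

$$L(a,b)\le\sum_Ik(|I|),$$

where the sum runs over the crossings.

The function $v\mapsto v\,k((b-a)/v)$, extended by zero at $v=0$, is convex and increasing on $[0,\infty)$. The mean of $|u'|$ on a crossing $I$ is at least $(b-a)/|I|$. Jensen's inequality gives

$$k(|I|)\le\frac1{b-a}\int_I|u'|\,k\Big(\frac{b-a}{|u'|}\Big)dx.$$

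The crossings are disjoint subsets of $\{a<u<b\}$. We sum over them, insert the result in (21), and substitute $a=u-t|u'|$ and $b=u+t'|u'|$. This yields

$$J_\delta\le\int u'^2\int_0^\infty\!\!\int_0^\infty\big(\psi(u-t|u'|)+\psi(u+t'|u'|)\big)\frac{k(t+t')}{t+t'}\,dt\,dt'\,dx.$$

Put $\tilde k(t)=\int_t^\infty k(v)\,dv/v$. Since $2\int_0^\infty\tilde k=\|k\|_{L^1}$, we obtain

$$Q_\delta\ge\int u'^2\int_0^\infty\big(2\psi(u)-\psi(u-t|u'|)-\psi(u+t|u'|)\big)\,\tilde k(t)\,dt\,dx.$$

The second difference is $O(\min\{1,t^2\})$, uniformly in $x$. As $\delta\to0$, $\tilde k(t)$ increases to $t^{-1-2\sigma}/(1+2\sigma)$. Dominated convergence and (19) give

$$Q\ge\frac{c_\sigma}{1+2\sigma}\int|u'|^{2+2\sigma}\chi(u)\,dx\ge0.\qquad\square$$
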